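\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}

\title{Sweep Dominance for Quantification Learning:\\ Comparing Classifiers at Every Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantifier estimates class prevalences from the scores that a classifier gives to a test set. We determine when one classifier is better for this task than another. Say that $A$ \emph{sweep dominates} $B$ if an optimally weighted Continuous Sweep has no larger variance on $A$ than on $B$ at any prevalence. For known, linearly independent class distributions and any number of classes, we prove that this holds if and only if, at every sample size, every quantifier on $B$ can be matched by one on $A$ with the same bias and no larger variance. It also holds if and only if every $[0,1]$-valued quantifier on $B$ can be matched within a factor $2$ in all nonnegative convex error measures at once. The factor $2$ is sharp, and without dominance the best factor grows exponentially with the sample size. For two classes, both matching results extend to class distributions estimated from training data. This requires strict dominance, bounded likelihood ratios for $B$, and true distributions in a fixed neighbourhood of reference ones, and the comparison is then with a correspondingly perturbed $B$. Also for two classes, operator convex functions describe all tuning losses that respect the order, and all smooth, strictly convex error measures that can be matched with factor $1$ for every value of the target. Accuracy and AUC can both prefer the dominated classifier.
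\end{abstract}

\section{Introduction}

Quantification learning asks how common each class is in an unlabelled test set \cite{forman,review}. Most quantifiers work in two stages: a classifier gives each observation a score, and the scores are then aggregated into a prevalence estimate. The usual assumption is prior probability shift, under which the prevalences may change between training and testing while the score distribution within each class stays fixed. Much effort has gone into the second stage. This paper concerns the first, and asks when one classifier is better than another for quantification.

Suppose that a health authority wants to know the share of hospital reports that describe an infection. Classifier $B$ labels every report and is right $70\%$ of the time in both classes. Classifier $A$ gives the right label to $21\%$ of the reports in each class, the wrong label to $1\%$, and is undecided about the rest. Its balanced accuracy is only $60\%$, and its AUC is also lower than that of $B$. On $n$ reports at prevalence $\frac12$, the Adjusted Count has variance $1.31/n$ on $B$ and $2.20/n$ on $A$. Yet Continuous Sweep on $A$ has variance $1.125/n$. The ranking of the classifiers thus changes with the quantifier, and it could conceivably change again with the sample size or the error measure.

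The role of the classifier has been debated since Forman \cite{forman} argued that poor classifiers can still give good counts. Tasche \cite{tasche} reviews the debate and shows that the asymptotic variance of the maximum likelihood quantifier is determined by the Brier score under the test distribution. He expects other quantifiers to benefit from a better classifier too, and calls the limitation of his analysis to large samples a severe restriction. Kloos et al.\ \cite{kloos}, who introduced Continuous Sweep and computed its variance, end their paper with the same difficulty. An experiment evaluates a classifier and a quantifier together, and different quantifiers may favour different classifiers.

We show that the variance of Continuous Sweep, once its weights are optimised, settles the comparison for all quantifiers at once. If this variance is no larger on $A$ than on $B$ at every prevalence, we say that $A$ \emph{sweep dominates} $B$. The condition involves a single observation and only first and second moments. Our results are as follows.

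\begin{enumerate}
\item For known class distributions, $A$ sweep dominates $B$ exactly when every quantifier on $B$ has a counterpart on $A$ with the same bias and no larger variance, whatever the labels in the test set. This holds for every sample size and any number of classes, with no remainder term (Theorem~\ref{thm:var}).
\item In the same setting, a single counterpart is within a factor $2$ in every nonnegative convex error measure. Taken over all sample sizes, the best such factor is either at most $2$ or infinite. For two classes it equals $1$ only under dominance of the ROC curves (Theorem~\ref{thm:convex}).
\item For two classes, both conclusions extend to quantifiers that estimate the class distributions from training sets of any size. Here dominance must be strict and $B$ must have bounded likelihood ratios. The true distributions must lie near reference ones, within a radius that does not depend on the sample sizes (Theorem~\ref{thm:est}).
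\item For two classes, we find all tuning losses that respect sweep dominance (Theorem~\ref{thm:tuning}). We also find all smooth, strictly convex error measures for which the factor $2$ can be dropped for every value of the target (Theorem~\ref{thm:lossless}). They include the squared error and the Kullback--Leibler and Pearson divergences.
\end{enumerate}

In the example, $A$ sweep dominates $B$. Hence no quantifier on the more accurate classifier $B$ has a mean squared error that cannot be matched on $A$. The counterpart is in general a different algorithm, which explains why a fixed algorithm such as the Adjusted Count can rank the two classifiers the other way.

Section~\ref{sec:prev} sets up the notation and reviews earlier comparisons of classifiers. Section~\ref{sec:main} defines sweep dominance and proves the results. Section~\ref{sec:ex} works out three examples, and Section~\ref{sec:disc} discusses the limitations.

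\section{Previous Work in Comparing Classifiers}\label{sec:prev}

There are $K\ge2$ classes. We identify a trained classifier $A$ with the distributions $P_1,\dots,P_K$ of its score in the classes, and likewise $B$ with $Q_1,\dots,Q_K$. Scores lie in a Euclidean space and may be discrete or continuous. Throughout, the $K$ distributions of a classifier are linearly independent, which is what makes the prevalences identifiable. We write $p_c$ for the density of $P_c$ with respect to $P_1+\dots+P_K$, chosen so that $\sum_cp_c=1$ everywhere, and similarly $q_c$. Integrals of these densities are taken against that measure. For $K=2$ the classes are $+$ and $-$, and $\alpha$ also denotes the prevalence of $+$.

A test set has a label vector $y\in\{1,\dots,K\}^n$, with class proportions $\alpha(y)$. Given $y$, the scores are independent and the $i$th has the distribution of class $y_i$. We write $E_y$ and $\Var_y$ for moments given $y$, and $E_c$ and $\Var_c$ for one score of class $c$. This is the sampling model of \cite{kloos}. A \emph{quantifier on $B$} is any real function $T$ of the $n$ scores of $B$ with $E_yT^2<\infty$ for all $y$. Examples are Median Sweep \cite{forman}, SLD \cite{saerens} and DyS \cite{dys}. An estimate of a vector of prevalences is treated one coordinate at a time.

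For two classes and a real score, let $F^\pm(\theta)$ be the probability that a score of class $\pm$ is at least $\theta$. The Adjusted Count at threshold $\theta$ is the average over the test scores $x$ of
\begin{equation}\label{eq:ac}
\frac{\ind\{x\ge\theta\}-F^-(\theta)}{F^+(\theta)-F^-(\theta)}.
\end{equation}
Continuous Sweep \cite{kloos} averages the Adjusted Count uniformly over an interval of thresholds. It is therefore the test-set average of a function $\varphi$ with $E_+\varphi=1$ and $E_-\varphi=0$. Every such average is unbiased and has variance
\begin{equation}\label{eq:lin}
\frac1n\big(\alpha\Var_+\varphi+(1-\alpha)\Var_-\varphi\big).
\end{equation}
Vaz et al.\ \cite{vaz} study these averages as ratio estimators and propose minimising their variance. Tasche \cite{tasche} compares classifiers through the Fisher information
\begin{equation}\label{eq:fisher}
I_A(\alpha)=\int\frac{(p_+-p_-)^2}{\alpha p_++(1-\alpha)p_-},
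\end{equation}
and notes that ROC dominance is sufficient for a larger information.

The classical finite-sample comparison is due to Blackwell \cite{blackwell}; see also \cite{torgersen}. For two classes, $A$ \emph{ROC dominates} $B$ if the ROC curve of its likelihood ratio tests lies nowhere below that of $B$. By Blackwell's theorem, this is equivalent to the existence of a Markov kernel that sends $P_\pm$ to $Q_\pm$. It is also equivalent to
\begin{equation}\label{eq:blackwell}
\|v_+Q_++v_-Q_-\|\le\|v_+P_++v_-P_-\|\quad\text{for all }v\in\R^2,
\end{equation}
where $\|\cdot\|$ is the total variation norm. Mu et al.\ \cite{mu} characterise the large-sample version of this order when all observations belong to one class.

Sweep dominance coincides with a weaker order known from information theory, the \emph{less noisy} order of K\"orner and Marton \cite{km}. This follows from its description by $\chi^2$-divergences, due to Makur and Polyanskiy \cite[Theorem~1]{mp}. That order is preserved under products \cite{pw,sr}, and any nonlinear operator convex $f$-divergence can be used to define it \cite[Theorem~3.1]{makur}. These results compare measures of information, whereas ours compare estimators and their errors. Theorem~\ref{thm:var} can be read as a dual form of the $\chi^2$ description and the product property, and the sufficiency part of Theorem~\ref{thm:tuning} is essentially contained in \cite{makur}. We prove both directly. To our knowledge, Theorems~\ref{thm:convex}, \ref{thm:est} and~\ref{thm:lossless} and the necessity part of Theorem~\ref{thm:tuning} have no counterpart in that literature.

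\section{Sweep Dominance}\label{sec:main}

Section~\ref{sec:def} defines the order. Sections~\ref{sec:var} and~\ref{sec:convex} compare arbitrary quantifiers when the class distributions are known, and Section~\ref{sec:est} does so when they are estimated. Section~\ref{sec:loss} determines which tuning criteria and error measures agree exactly with the order.

\subsection{Constructing the order from Continuous Sweep}\label{sec:def}

Let $\alpha$ be a prevalence vector with positive entries, let $p=(p_1,\dots,p_K)^\top$, and put
\[
g_\alpha=\alpha^\top p,\qquad M_A(\alpha)=\int\frac{pp^\top}{g_\alpha},\qquad \psi_\alpha=M_A(\alpha)^{-1}\frac{p}{g_\alpha}.
\]
The matrix $M_A(\alpha)$ is positive definite, and $M_A(\alpha)\alpha$ is the all-ones vector $\mathbf 1$. The function $\psi_\alpha$ is bounded and $E_c\psi_\alpha$ is the $c$th unit vector. So for $h\in\R^K$, the function $h^\top\psi_\alpha$ has mean $h_c$ in class $c$. If $\varphi$ has the same class means, then $\varphi-h^\top\psi_\alpha$ is orthogonal in $L^2(g_\alpha)$ to every $p_c/g_\alpha$, and hence to $h^\top\psi_\alpha$. Therefore
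\begin{equation}\label{eq:min}
\min\Big\{\sum_c\alpha_cE_c\varphi^2:\ E_c\varphi=h_c\text{ for all }c\Big\}=h^\top M_A(\alpha)^{-1}h,
\end{equation}
and $h^\top\psi_\alpha$ attains the minimum. Equivalently, the smallest value of $\sum_c\alpha_c\Var_c\varphi$ is $h^\top V_A(\alpha)h$, where $V_A(\alpha)=M_A(\alpha)^{-1}-\diag(\alpha)$.

\begin{definition}
$A$ \emph{sweep dominates} $B$ if $V_A(\alpha)\preceq V_B(\alpha)$, or equivalently $M_A(\alpha)\succeq M_B(\alpha)$, for every prevalence vector $\alpha$ with positive entries.
\end{definition}

Here $\preceq$ is the positive semidefinite order. Since $V_A(\alpha)\mathbf 1=0$, for two classes only $h=(1,0)$ matters, and we regard $V_A$ as a number. The minimiser and the minimum are then
\begin{equation}\label{eq:binary}
\varphi_\alpha=\alpha+\frac{p_+-p_-}{g_\alpha I_A(\alpha)},\qquad V_A(\alpha)=\frac1{I_A(\alpha)}-\alpha(1-\alpha).
\end{equation}
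To explain the name, take $p_+\in[0,1]$ as the score. The function $\varphi_\alpha$ is smooth and increasing in this score, and $(F^+-F^-)\,d\varphi_\alpha$ is a probability measure on thresholds. Averaging Eq.~\eqref{eq:ac} with these weights returns $\varphi_\alpha$. Thus $V_A(\alpha)/n$ is the variance of Continuous Sweep when its uniform weights are replaced by the best possible ones.

\subsection{The bias and variance of an arbitrary quantifier}\label{sec:var}

We use a standard separation argument to pass from weighted sums of inequalities to the individual inequalities.

\begin{lemma}\label{lem:sep}
Let $\mathcal T$ be a closed convex subset of a Hilbert space. For $j\in J$, let $F_j:\mathcal T\to[0,\infty]$ be convex and lower semicontinuous, and let $b_j\in[0,\infty)$. Assume that $\mathcal T$ is bounded, or that $J$ is finite and $\sum_jF_j$ is the squared norm. Suppose that for every finite $J_0\subset J$ (in the second case, for $J_0=J$) and all positive weights $\pi_j$, some $T\in\mathcal T$ satisfies $\sum_{J_0}\pi_jF_j(T)\le\sum_{J_0}\pi_jb_j$. Then some $T\in\mathcal T$ satisfies $F_j(T)\le b_j$ for all $j\in J$.
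\end{lemma}

\begin{proof}
The $F_j$ are weakly lower semicontinuous, and bounded closed convex sets are weakly compact. Hence
\[
S=\{z\in\R^{J_0}:\ \text{some }T\in\mathcal T\text{ has }F_j(T)\le z_j\text{ for all }j\in J_0\}
\]
is a nonempty closed convex subset of the nonnegative orthant. If $b\notin S$, there is a vector $\pi$ with $\pi^\top b<\inf_S\pi^\top z$, and $\pi\ge0$ because $S$ is closed upwards. The strict inequality survives a small increase of every $\pi_j$, which contradicts the hypothesis. So every finite subsystem has a solution, and weak compactness handles an infinite $J$.
\end{proof}

\begin{theorem}\label{thm:var}
For two classifiers with given class distributions, the following are equivalent.
\begin{enumerate}
\item[(a)] $A$ sweep dominates $B$.
\item[(b)] For every $n$ and every quantifier $T$ on $B$, there is a quantifier $T'$ on $A$ with
\[
E_yT'=E_yT\quad\text{and}\quad\Var_yT'\le\Var_yT\qquad\text{for all label vectors }y.
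\]
\item[(c)] For some $n$, every $h\in\R^K$ and every quantifier $T$ on $B$, there is a quantifier on $A$ whose mean squared error for $h^\top\alpha(y)$ is at most that of $T$ for all $y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a), and fix $T$ and positive weights $\pi_y$. Starting from $T_0=T$, we replace the scores of $B$ by those of $A$ one observation at a time.

Suppose that $T_{i-1}$ uses $A$ for the first $i-1$ observations and $B$ for the rest. Let $z$ collect all scores except the $i$th, and let $r_y(z)$ be the product of their densities under $y$. Put
\[
w_c(z)=\sum_{y:\,y_i=c}\pi_yr_y(z),\qquad \beta(z)=\frac{w(z)}{\mathbf 1^\top w(z)},\qquad h_c(z)=\int T_{i-1}(x,z)\,Q_c(dx).
\]
The densities $r_y(z)$ in the sum add up to one. So each $w_c(z)$ lies between the smallest and the largest weight, and $\beta(z)$ stays in a compact set of positive prevalence vectors. Define
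\[
T_i(x,z)=h(z)^\top\psi_{\beta(z)}(x),
\]
where $x$ is now a score of $A$. For fixed $z$, the functions $T_i$ and $T_{i-1}$ have the same class means, so $E_yT_i=E_yT_{i-1}$ for all $y$. By (a) and by Eq.~\eqref{eq:min} for both classifiers,
\[
\sum_c\beta_cE_cT_i(\cdot,z)^2=h^\top M_A(\beta)^{-1}h\le h^\top M_B(\beta)^{-1}h\le\sum_c\beta_cE_cT_{i-1}(\cdot,z)^2
\]
for almost every $z$. Multiplying by $\mathbf 1^\top w(z)$ and integrating over $z$ gives $\sum_y\pi_yE_yT_i^2\le\sum_y\pi_yE_yT_{i-1}^2$.

After $n$ steps we have a quantifier on $A$ with the same means as $T$ and no larger weighted second moment. Now apply Lemma~\ref{lem:sep} to the functions in $L^2((P_1+\dots+P_K)^{\otimes n})$ that have these means, with $F_y(T')=E_yT'^2$ and $b_y=E_yT^2$. This proves (b), which implies (c).

Assume (c), and draw the labels independently with positive probabilities $\alpha$. Write $D=\diag(\alpha)$. The posterior mean of $h_{y_i}$ given the scores of $A$ is $h^\top Dp/g_\alpha$, evaluated at the $i$th score. The smallest average squared error for $h^\top\alpha(y)$ on $A$ is therefore
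\[
\frac1n\big(h^\top Dh-h^\top DM_A(\alpha)Dh\big),
\]
and likewise on $B$. By (c), the value for $A$ is at most that for $B$. As $h$ is arbitrary, $M_A(\alpha)\succeq M_B(\alpha)$.
\end{proof}

Like the Adjusted Count, $T'$ may leave $[0,1]$. Clipping it changes the bias but can only lower its squared error for a prevalence.

\subsection{Convex error measures}\label{sec:convex}

Quantifiers are often evaluated by absolute or relative absolute error \cite{sebastiani}, which bias and variance do not determine. Let $\mathcal L$ be the set of all convex lower semicontinuous functions $\ell:[0,1]\to[0,\infty]$. For any true prevalence, $\mathcal L$ contains these two errors, all powers of at least one of the absolute error, the Kullback--Leibler divergence, and the exponentials used in tail bounds.

Define $\rho_n(A,B)$ as the smallest $\rho\ge1$ with the following property. For every $[0,1]$-valued quantifier $T$ on $B$, there is a $[0,1]$-valued quantifier $T''$ on $A$ with
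\begin{equation}\label{eq:rho}
E_y\ell(T'')\le\rho\,E_y\ell(T)\qquad\text{for all }y\text{ and all }\ell\in\mathcal L.
\end{equation}
If no such $\rho$ exists, then $\rho_n=\infty$. Otherwise the smallest one exists by weak compactness.

The next lemma allows an arbitrary set of scenarios, which we need in Section~\ref{sec:est}. Its proof splits a convex loss into threshold decisions, in the spirit of \cite{ehm}, and applies the elementary inequality behind the nearest-neighbour bound of Cover and Hart \cite{cover} to each decision.

\begin{lemma}\label{lem:two}
In each scenario $\omega\in\Omega$, let the data from $A$ have a bounded density $p_\omega$ with respect to a fixed finite measure $\mu$, and let the data from $B$ have any distribution. Suppose that for every $[0,1]$-valued function $f$ of the data from $B$ there is a $g\in L^2(\mu)$ with $E_\omega g=E_\omega f$ and $E_\omega g^2\le E_\omega f^2$ for all $\omega$. Then every $[0,1]$-valued $T$ on $B$ has a $[0,1]$-valued counterpart $T''$ on $A$ with $E_\omega\ell(T'')\le2E_\omega\ell(T)$ for all $\omega\in\Omega$ and $\ell\in\mathcal L$.
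\end{lemma}

\begin{proof}
Every $\ell\in\mathcal L$ is an increasing limit of nonnegative piecewise linear convex functions. Each of those is a nonnegative combination of the constant $1$ and the hinge functions $(t-a)^+$ and $(a-t)^+$ with $a\in[0,1]$. It therefore suffices to treat hinge functions. By Lemma~\ref{lem:sep}, it even suffices to find a $T''$ with
\[
\sum_\omega E_\omega\ell_\omega(T'')\le2\sum_\omega E_\omega\ell_\omega(T),
\]
where the sum is finite and each $\ell_\omega$ is a positive combination of hinge functions. Such a combination has the form
\[
\ell_\omega(t)=\int_0^1\big(u_\omega(s)\ind\{t>s\}+d_\omega(s)\ind\{t\le s\}\big)\,ds,
\]
with $u_\omega\ge0$ nondecreasing and $d_\omega\ge0$ nonincreasing.

Put $U_s=\sum_\omega u_\omega(s)p_\omega$ and $D_s=\sum_\omega d_\omega(s)p_\omega$. For fixed data, $U_s-D_s$ is nondecreasing in $s$, so $\{s:U_s<D_s\}$ is an initial interval of $[0,1]$. Let $T''$ be its length. Then $T''$ makes the cheaper decision at almost every threshold, and
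\begin{equation}\label{eq:bayes}
\sum_\omega E_\omega\ell_\omega(T'')=\int_0^1\!\!\int\min(U_s,D_s)\,d\mu\,ds.
\end{equation}
Now fix $s$, let $f=\ind\{T>s\}$, and let $g$ be given by the hypothesis. As $f$ is an indicator,
\begin{align*}
\sum_\omega\big(u_\omega(s)E_\omega f+d_\omega(s)E_\omega(1-f)\big)
&=\sum_\omega\big(u_\omega(s)E_\omega f^2+d_\omega(s)E_\omega(1-f)^2\big)\\
&\ge\int\big(U_sg^2+D_s(1-g)^2\big)\,d\mu\\
&\ge\frac12\int\min(U_s,D_s)\,d\mu,
\end{align*}
where the last step uses $g^2+(1-g)^2\ge\frac12$. Integrating over $s$ and comparing with Eq.~\eqref{eq:bayes} completes the proof.
\end{proof}

\begin{theorem}\label{thm:convex}
Let $A$ and $B$ be classifiers with given class distributions.
\begin{enumerate}
\item[(a)] If $A$ sweep dominates $B$, then $\rho_n(A,B)\le2$ for every $n$.
\item[(b)] Otherwise, there is a $c>0$ such that $\rho_n(A,B)\ge e^{cn}$ for all large $n$.
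\item[(c)] For two classes and any $n$, $\rho_n(A,B)=1$ if and only if $A$ ROC dominates $B$.
\item[(d)] For no $n$ can the constant in (a) be lowered, even for two classes and the absolute error $|t-\alpha(y)|$ alone.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Combine Theorem~\ref{thm:var}(b) with Lemma~\ref{lem:two}, taking the label vectors as scenarios.

(b) There are a positive prevalence vector $\alpha$ and a vector $v$ with $v^\top M_A(\alpha)v<v^\top M_B(\alpha)v$. Both matrices send $\alpha$ to $\mathbf 1$, so subtracting a multiple of $\alpha$ from $v$ changes both sides equally. We may thus assume $\mathbf 1^\top v=0$.

Consider testing whether the labels are drawn independently from $\alpha$ or from $\alpha+\varepsilon v$. By Chernoff's theorem \cite{chernoff}, the smallest sum of the two error probabilities on $A$ is $\exp(-nC_A+o(n))$, where
\[
C_A=-\log\min_{0\le\lambda\le1}\int g_\alpha\Big(1+\varepsilon\frac{v^\top p}{g_\alpha}\Big)^\lambda=\frac{\varepsilon^2}8v^\top M_A(\alpha)v+O(\varepsilon^3).
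\]
The expansion is valid because $v^\top p/g_\alpha$ is bounded. The same holds for $B$, so we can fix $\varepsilon$ with $C_A<C_B$. Let $T\in\{0,1\}$ be the best test on $B$. Apply Eq.~\eqref{eq:rho} with $\ell(t)=t$ and $\ell(t)=1-t$, and average over the labels. This shows that $T''$ is a randomised test on $A$ whose error sum is at most $\rho$ times that of $T$. Hence $\rho_n\ge\exp(n(C_B-C_A)+o(n))$.

(c) Under ROC dominance, pass each score of $A$ through Blackwell's kernel, and let $T''$ be the conditional expectation of the resulting value of $T$. Jensen's inequality gives $\rho_n=1$.

Conversely, let $\rho_n=1$. The choices $\ell(t)=t$ and $\ell(t)=1-t$ force $E_yT''=E_yT$ for all $y$. Let $T$ be the indicator of a positive set in the Hahn decomposition of $(v_+Q_++v_-Q_-)^{\otimes n}$. Then
\[
\|v_+Q_++v_-Q_-\|^n=\sum_y\Big(\prod_iv_{y_i}\Big)E_y(2T''-1)\le\|v_+P_++v_-P_-\|^n,
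\]
which is Eq.~\eqref{eq:blackwell}.

(d) Let $B$ report the wrong label with probability $\delta<\frac12$. Let $A$ report a blank with probability $e=4\delta(1-\delta)$, and the true label otherwise. By Eq.~\eqref{eq:binary},
\[
V_A(\alpha)=\frac{\alpha(1-\alpha)e}{1-e}\le\frac{\delta(1-\delta)}{(1-2\delta)^2}=V_B(\alpha).
\]
The share of positive reports of $B$ has mean absolute error at most $\delta$ for every $y$. Now draw $y$ uniformly. With probability $ne(1-e)^{n-1}$, classifier $A$ reports exactly one blank. Two prevalences at distance $1/n$ are then equally likely. So every quantifier on $A$ has, for some $y$, a mean absolute error of at least $e(1-e)^{n-1}/2$. The ratio of this bound to $\delta$ tends to $2$ as $\delta\to0$.
\end{proof}

Two variance curves may cross. The results still apply on any range of prevalences where the curves are ordered, and they give an exact rate at which extra observations compensate for a weaker classifier.

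\begin{corollary}\label{cor:rate}
Let $K=2$, fix $n$, and draw the labels independently with prevalence $\alpha\in[a,b]$, where $0\le a<b\le1$. Let $A$ score each observation independently with probability $e_A>0$ and leave it blank otherwise, and let $B$ do so with probability $e_B>0$. Every quantifier on $B$ has a counterpart on $A$ with the same mean and no larger variance for all $\alpha\in[a,b]$ if and only if
\[
e_AI_A(\alpha)\ge e_BI_B(\alpha)\qquad\text{for all }\alpha\in(a,b).
\]
In that case every $[0,1]$-valued quantifier can also be matched within a factor $2$ for all $\ell\in\mathcal L$ and $\alpha\in[a,b]$.
\end{corollary}

\begin{proof}
The blanks multiply the information in Eq.~\eqref{eq:fisher} by $e_A$ or $e_B$. For sufficiency, treat the score distributions at prevalences $a$ and $b$ as two new classes. Their mixtures are the distributions with $\alpha\in[a,b]$, and their informations are $(b-a)^2e_AI_A(\alpha)$ and $(b-a)^2e_BI_B(\alpha)$. Apply Theorems~\ref{thm:var} and~\ref{thm:convex}, and average the means, second moments and errors over the new labels.

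For necessity, fix $\alpha\in(a,b)$ and let $T$ be the test-set average of the function $\varphi_\alpha$ of $B$ with blanks. It is unbiased at all prevalences and has variance $1/(ne_BI_B(\alpha))$ at $\alpha$. Its counterpart is unbiased on $[a,b]$, so its variance at $\alpha$ is at least $1/(ne_AI_A(\alpha))$ by the Cram\'er--Rao inequality.
\end{proof}

\subsection{Estimated class distributions}\label{sec:est}

So far the counterpart may use the true class distributions. We now take $K=2$ and regard $P_\pm$ and $Q_\pm$ only as reference distributions. The true ones, $\tilde P_\pm$, are unknown. A quantifier is a function of $N$ scores, of which some have known labels and form a training set, while the rest form the test set. Given all labels $y$, the $N$ scores are independent, as they are when the classifier was fitted on separate data.

\begin{theorem}\label{thm:est}
Suppose that $q_+/q_-$ is bounded away from $0$ and $\infty$, and that $V_A\le V_B-\eta$ on $(0,1)$ for some $\eta>0$. Then there are a partition of the scores of $A$ into finitely many bins, and constants $\varepsilon_0,C>0$, with the following properties.
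\begin{enumerate}
\item[(a)] To every pair $\tilde P_\pm$ whose bin probabilities are within $\varepsilon\le\varepsilon_0$ of those of $P_\pm$, there corresponds a pair of distributions $\tilde Q_\pm$ with $(1-C\varepsilon)Q_\pm\le\tilde Q_\pm\le(1+C\varepsilon)Q_\pm$.
\item[(b)] For all training and test sizes and every $[0,1]$-valued quantifier $T$ on $B$, there are quantifiers $T'$ and $T''$ on $A$ that do not depend on $\tilde P_\pm$ and satisfy
\[
E_yT'=E_yT,\qquad\Var_yT'\le\Var_yT,\qquad E_y\ell(T'')\le2E_y\ell(T)
\]
for all such $\tilde P_\pm$, all $y$ and all $\ell\in\mathcal L$. Here $T'$ and $T''$ are evaluated under $\tilde P_\pm$, and $T$ under the corresponding $\tilde Q_\pm$.
\end{enumerate}
\end{theorem}

The proof builds one linear adjustment that works for all functions of a score. Its existence is a relative of Ameur's solution of the Calder\'on problem for pairs of Hilbert spaces \cite{ameur}, and Step~3 proves the version that we need. Step~2 uses the idea of channel upgrading \cite{tal}.

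\begin{proof}
Write $W_\beta(f)=\beta\Var_+f+(1-\beta)\Var_-f$, computed under the reference distributions. The bound on $q_+/q_-$ makes $V_B$ continuous on $[0,1]$.

\emph{Step 1: binning $A$.} For every $\beta\in[0,1]$ there is an $\alpha\in(0,1)$ with $W_\beta(\varphi_\alpha)<V_B(\beta)$. If $0<\beta<1$, take $\alpha=\beta$. If $\beta=0$, take $\alpha$ small and use
\[
\Var_-\varphi_\alpha\le\frac{V_A(\alpha)}{1-\alpha}\le\frac{V_B(\alpha)-\eta}{1-\alpha}.
\]
The case $\beta=1$ is symmetric. By compactness, finitely many of the $\varphi_\alpha$ suffice. Approximate them uniformly by step functions on a common partition, and restore their class means by affine maps. We obtain functions $\chi_1,\dots,\chi_k$ of the bin, with $E_+\chi_j=1$ and $E_-\chi_j=0$, and an $\eta'>0$ such that
\begin{equation}\label{eq:margin}
\min_jW_\beta(\chi_j)\le V_B(\beta)-\eta'\qquad\text{for all }\beta\in[0,1].
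\end{equation}

\emph{Step 2: a finite classifier above $B$.} We have $q_+\in[\gamma,1-\gamma]$ for some $\gamma>0$. Take a fine grid in this interval that includes its endpoints. Round $q_+(x)$ at random to a neighbouring grid point $z$, with probabilities $r(z\mid x)$ that preserve the mean. Put $m(z)=\int r(z\mid x)(Q_++Q_-)(dx)$, discard the points with $m(z)=0$, and define a classifier $B^*$ by
\[
Q^*_+(z)=z\,m(z),\qquad Q^*_-(z)=(1-z)\,m(z).
\]
The Markov kernel $R(dx\mid z)=r(z\mid x)(Q_++Q_-)(dx)/m(z)$ sends $Q^*_\pm$ to $Q_\pm$. The function $(2z-1)^2/(\beta z+(1-\beta)(1-z))$ is uniformly continuous in $(z,\beta)$, so $I_{B^*}\to I_B$ uniformly as the grid is refined. Fix a grid with $V_{B^*}>V_B-\eta'$ on $[0,1]$.

We claim that for every nonconstant function $f$ on the grid and every $\beta\in[0,1]$, there is a function $g$ of the bin with
\begin{equation}\label{eq:strict}
E_\pm g=E_\pm f,\qquad W_\beta(g)<W_\beta(f).
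\end{equation}
Let $\Delta=E_+f-E_-f$. If $\Delta=0$, take $g$ constant; here $W_\beta(f)>0$ because both $Q^*_\pm$ have full support. Otherwise $W_\beta(f)\ge\Delta^2V_{B^*}(\beta)$, by Eq.~\eqref{eq:min} and continuity in $\beta$. By Eq.~\eqref{eq:margin}, $g=E_-f+\Delta\chi_j$ then works for some $j$.

\emph{Step 3: one linear adjustment.} Call a linear map $L$ from functions on the grid to functions of the bin an \emph{adjustment} if $L1=1$ and $E_\pm Lf=E_\pm f$ for all $f$. Adjustments form a nonempty convex set. On the space of functions that vanish at one chosen grid point, let $\Sigma_\pm$ and $S_\pm(L)$ be the matrices of the quadratic forms $\Var_\pm f$ and $\Var_\pm Lf$. We show that some adjustment has both $S_+(L)\prec\Sigma_+$ and $S_-(L)\prec\Sigma_-$.

The pairs of symmetric matrices $(U_+,U_-)$ with $U_\pm\succ S_\pm(L)$ for some adjustment $L$ form an open set. This set is convex, because $\Var_\pm Lf$ is convex in $L$, and it is closed upwards. If it does not contain $(\Sigma_+,\Sigma_-)$, separation gives positive semidefinite matrices $\Lambda_\pm$, not both zero, with
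\[
\sum_\pm\tr(\Lambda_\pm S_\pm(L))\ge\sum_\pm\tr(\Lambda_\pm\Sigma_\pm)\qquad\text{for every adjustment }L.
\]
Two positive semidefinite matrices can be diagonalised by the same congruence. So there is a basis $(f_i)$ with $\Lambda_\pm=\sum_i\lambda_i^\pm f_if_i^\top$ and $\lambda_i^\pm\ge0$. Put $\lambda_i=\lambda_i^++\lambda_i^-$ and $\beta_i=\lambda_i^+/\lambda_i$, with $\beta_i=0$ if $\lambda_i=0$. The last display becomes
\[
\sum_i\lambda_iW_{\beta_i}(Lf_i)\ge\sum_i\lambda_iW_{\beta_i}(f_i).
\]
Defining $Lf_i$ as the function $g$ that Eq.~\eqref{eq:strict} gives for $f_i$ and $\beta_i$ yields a contradiction. Fix an adjustment $L$ with $S_\pm(L)\prec\Sigma_\pm$.

\emph{Step 4: perturbing the distributions.} Let $\ind_z$ be the indicator of the grid point $z$, and put $\tilde Q^*_\pm(z)=\int L\ind_z\,d\tilde P_\pm$. These numbers sum to one and differ from the positive numbers $Q^*_\pm(z)$ by $O(\varepsilon)$. For small $\varepsilon_0$ they are therefore probabilities, and their images $\tilde Q_\pm$ under $R$ satisfy (a). The strict matrix inequalities also persist for small $\varepsilon_0$. Hence, for every $f$,
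\begin{equation}\label{eq:contract}
\int Lf\,d\tilde P_\pm=\int f\,d\tilde Q^*_\pm,\qquad\int(Lf)^2\,d\tilde P_\pm\le\int f^2\,d\tilde Q^*_\pm.
\end{equation}
Given $T$, first integrate each of its $N$ arguments against $R$. Then apply $L$ to each argument in turn, and call the result $T'$. Every step preserves the mean and does not raise the second moment, by Jensen's inequality or by Eq.~\eqref{eq:contract} with the other arguments held fixed. Neither $R$ nor $L$ depends on $\tilde P_\pm$, so $T'$ is as claimed. Finally, Lemma~\ref{lem:two} gives $T''$. The scenarios are the triples $(\tilde P_+,\tilde P_-,y)$, and $\mu$ is the counting measure on sequences of $N$ bins.
\end{proof}

In particular, the worst-case mean squared error of $T'$ over the $\varepsilon$-neighbourhood of $A$ is at most that of $T$ over the $C\varepsilon$-neighbourhood of $B$. The counterpart also learns from the training set: if $T$ is consistent for all nearby class distributions, then so is $T'$.

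\subsection{Tuning criteria and lossless error measures}\label{sec:loss}

We keep $K=2$ and return to known class distributions. A function on an open interval is \emph{operator convex} if it is convex, in the positive semidefinite order, on symmetric matrices of every size with eigenvalues in that interval. We need only the classical representation \cite[Section~V.4]{bhatia}: a function $\phi$ is operator convex on $(-1,1)$ if and only if
\begin{equation}\label{eq:kraus}
\phi(u)=a+bu+\int_{[-1,1]}k_\tau(u)\,\nu(d\tau),\qquad k_\tau(u)=\frac{u^2}{1+\tau u},
\end{equation}
for real $a,b$ and a finite positive measure $\nu$.

Let $u_A=p_+-p_-$, evaluated at a score drawn from $(P_++P_-)/2$. Then $(1+u_A)/2$ is the posterior probability of $+$ in balanced data. The expected loss of the optimally recalibrated classifier is $EH(u_A)$, where $H(u)$ is the smallest expected loss at posterior $(1+u)/2$. We say that $H$ \emph{respects sweep dominance} if $EH(u_A)\le EH(u_B)$ whenever $A$ sweep dominates $B$.

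\begin{theorem}\label{thm:tuning}
A continuous function $H$ on $[-1,1]$ respects sweep dominance if and only if $-H$ is operator convex on $(-1,1)$.
\end{theorem}

\begin{proof}
Eq.~\eqref{eq:fisher} reads $I_A(\alpha)=4Ek_{2\alpha-1}(u_A)$. So sweep dominance means that $Ek_\tau(u_A)\ge Ek_\tau(u_B)$ for all $|\tau|<1$.

Suppose that $-H$ has the form \eqref{eq:kraus}. Each $k_\tau$ increases away from $0$, so the formula extends to $u=\pm1$ by monotone convergence. As $H(\pm1)$ is finite, $\nu$ has no atom at $\pm1$. Integrating the inequalities for $k_\tau$ against $\nu$ and using $Eu_A=Eu_B=0$ proves sufficiency.

For necessity, let $\mathcal K$ be the closed convex cone in $C[-1,1]$ generated by the affine functions and the $k_\tau$ with $|\tau|<1$. Suppose that $-H\notin\mathcal K$. By the Hahn--Banach theorem, there is a signed measure $\sigma$ that annihilates affine functions and has $\int k_\tau\,d\sigma\ge0$ for all $|\tau|<1$ and $\int H\,d\sigma>0$. Its positive and negative parts have equal masses and equal first moments. Add to both the same nonzero measure on $\{-1,1\}$, chosen to make the first moments vanish, and normalise. Each resulting distribution $G$ is the law of $u$ for the classifier with class distributions $(1\pm u)G(du)$. The first classifier sweep dominates the second and has a larger $EH(u)$, a contradiction.

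Hence $-H$ is a uniform limit of functions of the form \eqref{eq:kraus}. Evaluate them at $0$ and $\pm\frac12$. Since $k_\tau(\frac12)+k_\tau(-\frac12)\ge\frac12$, the coefficients $a,b$ and the masses of $\nu$ stay bounded. A weakly convergent subsequence gives Eq.~\eqref{eq:kraus} for $-H$.
\end{proof}

The Brier score, the log loss and the exponential loss therefore respect sweep dominance. The error rate and the hinge loss do not, because their $H$ is proportional to $1-|u|$ and has a kink.

We now ask for which error measures the factor $2$ disappears. Call $\ell(\alpha,t)$ \emph{regular} if it is nonnegative and infinitely differentiable on $(0,1)^2$, with $\ell(\alpha,\alpha)=0$ and $\partial_t^2\ell>0$. We extend it to $t\in\{0,1\}$ by limits. Call $\ell$ \emph{lossless} if the following holds whenever $A$ sweep dominates $B$. For every $n$ and every $[0,1]$-valued $T$ on $B$, there is a $[0,1]$-valued $T'$ on $A$ with
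\[
E_y\ell(\alpha,T')\le E_y\ell(\alpha,T)\qquad\text{for all }y\text{ and all }\alpha\in(0,1).
\]
As in Eq.~\eqref{eq:rho}, the target $\alpha$ is not tied to $y$. It may be the prevalence in the test set or in any population from which the test set was taken. Write $D_\phi(a,x)=\phi(a)-\phi(x)-\phi'(x)(a-x)$ for the Bregman divergence of $\phi$.

\begin{theorem}\label{thm:lossless}
A regular error measure is lossless if and only if
\begin{equation}\label{eq:bregman}
\ell(\alpha,t)=w(\alpha)\,D_\phi\big(\xi(\alpha),\xi(t)\big),
\end{equation}
where $w>0$, the function $\xi$ is smooth with $\xi'>0$, and $\phi$ is operator convex on the range of $\xi$.
\end{theorem}

Savage \cite{savage} obtained Bregman divergences by requiring that the best estimate is a mean. Here the form of the best estimate is not assumed and follows from losslessness.

\begin{proof}
\emph{Sufficiency.} Drop the pairs $(y,\alpha)$ for which the error of $T$ is infinite. By Lemma~\ref{lem:sep}, it suffices to compare the smallest average errors on $A$ and $B$ under a prior on finitely many pairs. Absorb $w$ into the prior, put $Z=\xi(\alpha)$, and let $\bar Z$ be its posterior mean. The smallest average error is $E\phi(Z)-E\phi(\bar Z)$, attained by $\xi^{-1}(\bar Z)$. After an affine change of scale, the values of $Z$ lie in $(-1,1)$ and $\phi$ has the form \eqref{eq:kraus} there. For every $\tau\in[-1,1]$,
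\[
Ek_\tau(\bar Z)=\max_gE\big[2Zg-(1+\tau Z)g^2\big],
\]
where $g$ runs over the square integrable functions of the scores. Since $1+\tau Z>0$, Theorem~\ref{thm:var}(b) shows that this maximum is at least as large on $A$ as on $B$. The same then holds for $E\phi(\bar Z)$.

\emph{Necessity, Step 1: a sign condition.} For targets $\alpha_1<\dots<\alpha_d$ and $m\in[0,\infty)^d$, put
\[
\Phi(m)=\min_t\sum_jm_j\ell(\alpha_j,t).
\]
The minimum is attained in $[\alpha_1,\alpha_d]$, so $\Phi$ is continuous. Take $n=1$, and give weight $m^\pm_j$ to the label $\pm$ with target $\alpha_j$. The smallest weighted error on $A$ is $E\Phi((1+u_A)m^++(1-u_A)m^-)$. If $\ell$ is lossless, Theorem~\ref{thm:tuning} shows that $-\Phi$ is operator convex along every open segment in $[0,\infty)^d$. The coefficient of $u^4$ in Eq.~\eqref{eq:kraus} is $\int\tau^2\,d\nu\ge0$. So for every $m$ with positive entries and every $x\in\R^d$,
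\begin{equation}\label{eq:four}
\text{the coefficient of $s^4$ in the Taylor series of $\Phi(m+sx)$ is at most $0$.}
\end{equation}

\emph{Step 2: a differential equation.} Take $d=3$ and $t_0\in(\alpha_1,\alpha_3)$. Let $v(t)=(\partial_t\ell(\alpha_j,t))_j$, and evaluate $v$ and its derivatives at $t_0$. As $v_1>0>v_3$ and $v'>0$, there is an $m$ with positive entries, $m^\top v=0$ and $m^\top v'=1$. Put $c_3=m^\top v''$ and $c_4=m^\top v'''$.

Suppose that $v,v',v''$ are linearly independent. For any real $\kappa$ we can then choose $x$ with $x^\top v=1$, $x^\top v'=0$ and $x^\top v''=\kappa$. Up to a term that is affine in $s$, the sum $\sum_j(m_j+sx_j)\ell(\alpha_j,t_0+r)$ equals
\[
sr+\frac{r^2}2+\frac{(c_3+\kappa s)r^3}6+\frac{c_4r^4}{24}+O(|r|^5+|s|r^4).
\]
For small $s$ it is strictly convex in $r$. By the implicit function theorem, its minimiser is $r=-s-c_3s^2/2+O(s^3)$. Substituting this shows that the coefficient of $s^4$ in $\Phi(m+sx)$ is
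\[
\frac{c_4}{24}-\frac{c_3^2}8-\frac\kappa6 .
\]
For very negative $\kappa$ this contradicts \eqref{eq:four}. Hence $v,v',v''$ are linearly dependent.

For two targets on opposite sides of $t_0$, the $2\times2$ matrix of the values $\partial_t\ell$ and $\partial_t^2\ell$ is invertible, because of their signs. Such a pair thus determines numbers $\lambda_0(t_0)$ and $\lambda_1(t_0)$, smooth in $t_0$, for which $\partial_t^3\ell=\lambda_0\partial_t\ell+\lambda_1\partial_t^2\ell$ at both targets. By the linear dependence, every third target satisfies the same relation. So all functions $\partial_t\ell(\alpha,\cdot)$ solve one equation
\begin{equation}\label{eq:ode}
f''=\lambda_0f+\lambda_1f'\qquad\text{on }(0,1).
\end{equation}

\emph{Step 3: the Bregman form.} The solutions of Eq.~\eqref{eq:ode} form a two-dimensional space, and $\partial_t\ell(\alpha,\cdot)$ is positive on $(\alpha,1)$. Normalise these solutions and let $\alpha\to0$ along a subsequence. The limit is a nonzero solution $f_0\ge0$. It is strictly positive, since a zero would be a double zero. Let $f_1$ be an independent solution and put $\xi=f_1/f_0$. The Wronskian does not vanish, so we may choose the sign of $f_1$ to make $\xi'>0$.

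The solution $\partial_t\ell(\alpha,\cdot)$ vanishes at $\alpha$ and increases, so
\[
\partial_t\ell(\alpha,t)=w(\alpha)f_0(t)\big(\xi(t)-\xi(\alpha)\big)\qquad\text{with }w(\alpha)>0.
\]
Define $\phi$ by $\phi''(\xi(t))\,\xi'(t)=f_0(t)$. Integrating from $\alpha$ to $t$ gives Eq.~\eqref{eq:bregman}.

Finally, take two targets and $m=((1-s)/w(\alpha_1),\,s/w(\alpha_2))$ with $0<s<1$. Then $\Phi(m)$ is an affine function of $s$ minus $\phi((1-s)\xi(\alpha_1)+s\xi(\alpha_2))$. By Step~1, $\phi$ is operator convex on $(\xi(\alpha_1),\xi(\alpha_2))$. The targets are arbitrary, so this holds on the whole range of $\xi$.
\end{proof}

Three of the measures surveyed in \cite{sebastiani} are seen to be lossless. The squared error has $\phi(x)=x^2$, and the Kullback--Leibler divergence has $\phi(x)=x\log x+(1-x)\log(1-x)$, both with $w=1$ and $\xi(t)=t$. The Pearson divergence $(\alpha-t)^2/(t(1-t))$ has
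\[
w(t)=t^2+(1-t)^2,\qquad\xi(t)=t^2/w(t),\qquad\phi(x)=-2\sqrt{x(1-x)}.
\]

\section{Worked Examples}\label{sec:ex}

All numbers in this section are computed directly from the formulas above.

\subsection{Example 1: A less accurate classifier that dominates}

We return to the classifiers of the introduction. Code the outputs of $A$ as $x=1,0,-1$, with probabilities $(0.21,0.78,0.01)$ in the positive class and $(0.01,0.78,0.21)$ in the negative class. Continuous Sweep over the thresholds in $(-1,1)$ averages $\varphi(x)=\frac12+\frac52x$, which has variance $9/8$ in both classes. For $B$, Eq.~\eqref{eq:lin} gives $V_B=0.21/0.16=21/16$ at every prevalence. Hence $V_A\le9/8<V_B$.

\begin{table}[ht]
\centering
\caption{The classifiers of Example 1. Variances are taken at $\alpha=\frac12$ and multiplied by $n$.}\label{tab:ex}
\begin{tabular}{lcccc}
\toprule
Classifier & Balanced accuracy & AUC & Adjusted Count & Continuous Sweep\\
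\midrule
$A$ & 0.600 & 0.678 & 2.1975 & 1.1250\\
$B$ & 0.700 & 0.700 & 1.3125 & 1.3125\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:ex} shows that accuracy and AUC both select the dominated classifier. By Theorem~\ref{thm:convex}, $1<\rho_n(A,B)\le2$ for every $n$, while $\rho_n(B,A)$ grows exponentially.

Here an adjustment as in Theorem~\ref{thm:est} can be written down. Code the outputs of $B$ as $0$ and $1$, and put $Lf(x)=(\frac12-x)f(0)+(\frac12+x)f(1)$. Then
\[
L(f^2)-(Lf)^2=(f(1)-f(0))^2\big(\tfrac14-x^2\big).
\]
So Eq.~\eqref{eq:contract} holds for all class distributions under which $A$ is undecided with probability at least $\frac34$. The counterpart of any quantifier $T$, with or without training data, is
\[
T'(x_1,\dots,x_N)=\sum_{z\in\{0,1\}^N}T(z)\prod_i\big(\tfrac12+x_i\big)^{z_i}\big(\tfrac12-x_i\big)^{1-z_i}.
\]
This resembles a conditional expectation, but some of its weights are negative. The negative weights allow the comparison to go beyond ROC dominance.

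\subsection{Example 2: Normal scores}

One of the designs in \cite{kloos} has $P_+=N(1,1)$ and $P_-=N(0,1)$. The best threshold has balanced accuracy $0.691$, and the choice $\varphi(x)=x$ shows that $V_A\le1$. A classifier $B$ that only outputs labels, with accuracy $a>\frac12$ in both classes, has $V_B=a(1-a)/(2a-1)^2$. This exceeds $1$ whenever $a<(1+1/\sqrt5)/2\approx0.724$. So the normal scores sweep dominate a labelling classifier with $72\%$ accuracy, and Theorem~\ref{thm:est} applies as well.

\subsection{Example 3: Three classes}

Let $A$ report the true label with probability $\frac12$ and a blank otherwise. Let $B$ report one of the two wrong labels at random. Take a function $f=(f_1,f_2,f_3)$ of the output of $B$, and let $\{c,i,j\}=\{1,2,3\}$. In class $c$, its mean is $m_c=(f_i+f_j)/2$ and its variance is $(f_i-f_j)^2/4$.

A function $g$ on $A$ with the same class means is determined by its value $g_0$ at the blank, and has variance $(g_0-m_c)^2$ in class $c$. No variance increases exactly when $g_0$ lies between $f_i$ and $f_j$ for every pair. This means that $g_0$ is the median of $f_1,f_2,f_3$. So $A$ sweep dominates $B$ by Theorem~\ref{thm:var}, but the map $f\mapsto g$ cannot be linear. This is the obstacle to carrying Step~3 of Theorem~\ref{thm:est} beyond two classes.

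\section{Discussion}\label{sec:disc}

We asked when one classifier is better than another for quantification. For known class distributions, the answer is read off from the variance of an optimally weighted Continuous Sweep. If that variance is never larger on $A$, every quantifier on $B$ can be moved to $A$ at any sample size. The move costs nothing in bias and variance, or alternatively at most a factor $2$ in all convex error measures at once. Otherwise no finite factor works for all sample sizes. For two classes, Theorem~\ref{thm:tuning} adds a practical rule. The recalibrated Brier score and log loss never strictly prefer a sweep dominated classifier, whereas accuracy and AUC can.

Three limitations point to further work. First, the theorems compare what can be achieved on each classifier. They do not say that a fixed algorithm improves when $B$ is replaced by $A$, and Example~1 shows that it need not. The counterparts are obtained by separation arguments, and we have not studied how to compute them efficiently in general.

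Second, the result for estimated class distributions is local and limited to two classes. It needs reference distributions, strict dominance and bounded likelihood ratios for $B$. It also assumes independent training scores, which excludes scores obtained by cross-validation.

Third, the error measures that we treat are convex functions of a single estimate. Nonconvex measures, and vector estimates that are required to sum to one, are not covered. Theorem~\ref{thm:lossless} also demands a match for every value of the target. More error measures might be lossless if only the prevalence in the test set itself were considered.

\begin{thebibliography}{99}

\bibitem{forman} Forman, G.: Quantifying counts and costs via classification. Data Mining and Knowledge Discovery \textbf{17}(2), 164--206 (2008)

\bibitem{review} Gonz\'alez, P., Casta\~no, A., Chawla, N.V., del Coz, J.J.: A review on quantification learning. ACM Computing Surveys \textbf{50}(5), article 74 (2017)

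\bibitem{tasche} Tasche, D.: Minimising quantifier variance under prior probability shift. arXiv:2107.08209 (2021)

\bibitem{kloos} Kloos, K., Karch, J.D., Meertens, Q.A., Scholtus, S., de Rooij, M.: Continuous Sweep for binary quantification learning. arXiv:2308.08387 (2023)

\bibitem{saerens} Saerens, M., Latinne, P., Decaestecker, C.: Adjusting the outputs of a classifier to new a priori probabilities: a simple procedure. Neural Computation \textbf{14}(1), 21--41 (2002)

\bibitem{dys} Maletzke, A., dos Reis, D., Cherman, E., Batista, G.: DyS: a framework for mixture models in quantification. In: Proceedings of the AAAI Conference on Artificial Intelligence, vol.~33, pp.~4552--4560 (2019)

\bibitem{vaz} Vaz, A.F., Izbicki, R., Stern, R.B.: Quantification under prior probability shift: the ratio estimator and its extensions. Journal of Machine Learning Research \textbf{20}(79), 1--33 (2019)

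\bibitem{blackwell} Blackwell, D.: Equivalent comparisons of experiments. Annals of Mathematical Statistics \textbf{24}(2), 265--272 (1953)

\bibitem{torgersen} Torgersen, E.: Comparison of Statistical Experiments. Cambridge University Press, Cambridge (1991)

\bibitem{mu} Mu, X., Pomatto, L., Strack, P., Tamuz, O.: From Blackwell dominance in large samples to R\'enyi divergences and back again. Econometrica \textbf{89}(1), 475--506 (2021)

\bibitem{km} K\"orner, J., Marton, K.: Comparison of two noisy channels. In: Topics in Information Theory, pp.~411--423. North-Holland, Amsterdam (1977)

\bibitem{mp} Makur, A., Polyanskiy, Y.: Comparison of channels: criteria for domination by a symmetric channel. IEEE Transactions on Information Theory \textbf{64}(8), 5704--5725 (2018)

\bibitem{pw} Polyanskiy, Y., Wu, Y.: Strong data-processing inequalities for channels and Bayesian networks. In: Convexity and Concentration, pp.~211--249. Springer, New York (2017)

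\bibitem{sr} Sutter, D., Renes, J.M.: Universal polar codes for more capable and less noisy channels and sources. In: IEEE International Symposium on Information Theory (2014)

\bibitem{makur} Makur, A.: Information Contraction and Decomposition. Doctoral thesis, Massachusetts Institute of Technology (2019)

\bibitem{sebastiani} Sebastiani, F.: Evaluation measures for quantification: an axiomatic approach. Information Retrieval Journal \textbf{23}(3), 255--288 (2020)

\bibitem{ehm} Ehm, W., Gneiting, T., Jordan, A., Kr\"uger, F.: Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. Journal of the Royal Statistical Society, Series B \textbf{78}(3), 505--562 (2016)

\bibitem{cover} Cover, T.M., Hart, P.E.: Nearest neighbor pattern classification. IEEE Transactions on Information Theory \textbf{13}(1), 21--27 (1967)

\bibitem{chernoff} Chernoff, H.: A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Annals of Mathematical Statistics \textbf{23}(4), 493--507 (1952)

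\bibitem{ameur} Ameur, Y.: The Calder\'on problem for Hilbert couples. Arkiv f\"or Matematik \textbf{41}(2), 203--231 (2003)

\bibitem{tal} Tal, I., Vardy, A.: How to construct polar codes. IEEE Transactions on Information Theory \textbf{59}(10), 6562--6582 (2013)

\bibitem{bhatia} Bhatia, R.: Matrix Analysis. Springer, New York (1997)

\bibitem{savage} Savage, L.J.: Elicitation of personal probabilities and expectations. Journal of the American Statistical Association \textbf{66}(336), 783--801 (1971)

\end{thebibliography}

\end{document}
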